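\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\real{\mathbb{R}}
\def\ind{\mathbf{1}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\Lcal{\mathcal{L}}
\def\Dcal{\mathcal{D}}
\def\Ical{\mathcal{I}}
\def\Ycal{\mathcal{Y}}
\def\tu{\mathrm{tu}}
\def\ca{\mathrm{cal}}
\def\Ce{\widehat C^{\mathrm e}}
\def\Cr{\widehat C^{\mathrm r}}

\title{\bf Minimax Rates for Aggregating Conformal Prediction Intervals via $\alpha$-Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets can be merged by dividing the miscoverage level $\alpha$ among them and intersecting. With $K$ scores and $n$ hold-out observations, Xu, Yu, Ren, Wang and Zou bounded the excess size of their procedure COLA-e over the best allocation by $O_p(\sqrt{K\log n/n})$. We first sharpen this theorem under its own assumptions, to $\sqrt{\log K/n}$ for intervals and $\sqrt{K/n}$ for arbitrary sets. These assumptions turn out to force $K=O(\sqrt n)$, and with more scores COLA-e can be inconsistent. We therefore introduce COLA-r, a procedure for intervals that has finite-sample coverage and attains the minimax rate of excess size. The rate depends on a tail exponent $\gamma$ of the scores, which the procedure does not need to know. It is $\sqrt{\log K/n}$ for $\gamma\le1/2$ and $\sqrt{K/n}$ for $\gamma=1$, and we determine it at every intermediate value, logarithms included. For each $\gamma<1$, the oracle size is attainable if and only if $\log K=o(n)$. If the candidate sets may consist of two intervals, every valid procedure needs $K=o(n)$.
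\end{abstract}

\section{Introduction}

Conformal prediction turns the output of any fitted model into a set with guaranteed coverage \citep{vovk}. Suppose that hold-out data $\Dcal=\{(X_i,Y_i)\}_{i=1}^n$ and a test point $(X_{n+1},Y_{n+1})$ are i.i.d.\ from $P$, with responses in an interval $\Ycal\subset\real$. Thresholding a nonconformity score at a suitable hold-out quantile gives a set that contains $Y_{n+1}$ with probability at least $1-\alpha$. The size of the set depends on the score.

Often there are many pretrained scores $S_1,\dots,S_K$, which are useful in different parts of the sample space. \citet{xu} proposed to combine them by confidence-level allocation (COLA). Score $k$ is calibrated at miscoverage level $a_k$, where $\sum_ka_k=\alpha$, and the $K$ sets are intersected. Their procedure COLA-e chooses the levels by minimizing the empirical size. Their main efficiency result, Theorem~2, compares its output $\Ce$ with the size $\Lcal^*$ of the best population allocation:
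\begin{equation}\label{eq:old}
\E_{X_{n+1}}|\Ce(X_{n+1})|-\Lcal^*=O_p\left(mL_qL_s\sqrt{\frac{\log K}{n}}+M\sqrt{\frac{K\log n}{n}}\right).
\end{equation}
Here $m$ bounds the number of intervals in a candidate set, $M$ bounds the size, and $L_q,L_s$ are Lipschitz constants.

The second term in \eqref{eq:old} suggests that allocating is much harder than selecting one score, which costs $\sqrt{\log K/n}$ \citep{yang}. This paper determines the actual cost. For intervals whose scores have short tails, allocation has the same rate as selection. With longer tails, or with disconnected sets, a power of $K$ is unavoidable.

The main idea is to correct errors at the endpoints of the intersection. Widening an intersection of intervals by $t$ on each side adds at most $2t$ to its length, yet it relaxes all $K$ constraints at once. The more widely the budget is spread, the more the thresholds can overfit, but the more miscoverage one widening removes. We show that these two effects balance at the minimax rate.

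Our contributions are as follows.
\begin{itemize}
\item We improve \eqref{eq:old} for the same procedure under the same assumptions. For intervals the second term can be deleted. For arbitrary sets the bound becomes $L_qL_s\sqrt{K/n}$ (Theorem~\ref{thm:e}).
\item We show that those assumptions exclude large $K$, and that COLA-e and its sample-splitting version COLA-s can fail when $K$ is of order $n$ (Propositions~\ref{prop:K} and~\ref{prop:fail}).
\item We construct COLA-r, which is valid in finite samples and can handle exponentially many scores (Theorems~\ref{thm:valid} and~\ref{thm:r}).
\item We prove a matching lower bound for all valid procedures, whether or not they are based on allocation (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

The allocation problem and its oracle are due to \citet{xu}, whose results we number as in the arXiv version. Selection of one score was studied by \citet{yang}, by \citet{liang} without splitting, and by \citet{wu} under a training-conditional guarantee. \citet{li} allocate exclusion counts sequentially. Their sets are contained in the Bonferroni intersection for a fixed allocation, and they prove a shifted oracle inequality within their own family. Our benchmark is that of \citet{xu}. We are not aware of an earlier bound for it that is logarithmic in $K$, or of a minimax lower bound.

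The steps of COLA-r have precedents. Calibrating a common shift of two endpoints is the device of conformalized quantile regression \citep{romano}. \citet{bai} optimize many parameters and then recalibrate one. Their analysis uses uniform convergence of coverage over the whole class, which gives $\sqrt{K/n}$ for $K$ free thresholds. Using the calibration and test covariates symmetrically appears in \citet{gazin} and \citet{liang}. We use that symmetry to bound size as well, by a leave-one-out argument in the style of \citet{haussler}.

Excess volume in other models is studied by \citet{lebars}, and minimax results for density level sets are given by \citet{lei} and \citet{ohn}. Our tail exponent follows \citet{parzen}, and the form of our rate resembles that of estimation over $\ell_p$ balls \citep{donoho}. The lower bound uses Assouad's method \citep{tsybakov} and the optimality of density level sets \citep{sadinle}.

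\subsection{Organization and Notation}

\textbf{Organization.} Section~\ref{sec:upper} treats COLA-e and COLA-r. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} lists open questions. All proofs are in the Supplementary Material.

\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $S_{k,i}=S_k(X_i,Y_i)$. Lebesgue measure is $|\cdot|$, and $z_+=\max(z,0)$. For a list of $j$ numbers, $Q_a$ is its $\lceil(1-a)j\rceil$-th smallest entry. The operator $\E_{X_{n+1}}$ averages over the test covariate only, and $\E$ over everything. Constants $c,C>0$ are universal unless they have a subscript, and may change between lines.

\section{Efficiency of $\alpha$-Allocation}\label{sec:upper}

\subsection{Oracle Allocation}

Let $F_k$ be the distribution function of $S_k(X,Y)$. For $a\in[0,1)$, put
\[
q_{k,a}=\inf\{t:F_k(t)\ge1-a\},\qquad C_k(x;a)=\{y\in\Ycal:S_k(x,y)\le q_{k,a}\}.
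\]
The allocations form the simplex $\Theta=\{\va\in\real^K:\va\ge0,\ \sum_ka_k=\alpha\}$. Define
\[
g_{\va}(x)=\Big|\bigcap_{k=1}^KC_k(x;a_k)\Big|,\qquad \Lcal(\va)=\E g_{\va}(X),\qquad \Lcal^*=\inf_{\va\in\Theta}\Lcal(\va).
\]
We also use $g_{\va}$ and $\Lcal(\va)$ for level vectors outside $\Theta$. We assume throughout that $\Lcal^*<\infty$.

\subsection{COLA-e: A Sharper Rate}

Let $\widehat C_k(x;a)=\{y\in\Ycal:S_k(x,y)\le Q_a(\{S_{k,i}\}_{i=1}^n\cup\{\infty\})\}$. COLA-e returns
\[
\Ce(x)=\bigcap_k\widehat C_k(x;\widehat a_k),\qquad
\widehat\va\in\arg\min_{\va\in\Theta}\sum_{i=1}^n\Big|\bigcap_k\widehat C_k(X_i;a_k)\Big|.
\]
COLA-s finds $\widehat\va$ on one part of $\Dcal$ and computes the sets $\widehat C_k$ on the other. The following conditions are Assumptions 1(a)--(c) and 2(b) of \citet{xu}.

\begin{assumption}\label{ass:old}
There are positive $l,\xi,L_q,L_s$ such that, for all $k$ and $x$:
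\begin{itemize}
\item[(a)] $F_k$ is continuous, and $a\mapsto q_{k,a}$ is $L_q$-Lipschitz on $[l-\xi,\alpha+\xi]\subset[0,1)$.
\item[(b)] $|\{y:t<S_k(x,y)\le t+h\}|\le L_sh$ for all $t\in\real$ and $h>0$.
\item[(c)] For every $\va\in\Theta$, replacing each $a_k$ by $\max(a_k,l)$ changes neither $\bigcap_kC_k(x;a_k)$ nor $\bigcap_k\widehat C_k(x;a_k)$.
\end{itemize}
\end{assumption}

\begin{theorem}[Efficiency of COLA-e]\label{thm:e}
Let $\delta\in(0,1/2)$, and let Assumption~\ref{ass:old} hold with $\xi\ge\sqrt{\log(2K/\delta)/(2n)}+1/n$. With probability at least $1-2\delta$,
\[
\Big|\E_{X_{n+1}}|\Ce(X_{n+1})|-\Lcal^*\Big|\le C_\delta L_qL_s\times
\begin{cases}
\sqrt{\log K/n}&\text{if all sets $\{y:S_k(x,y)\le t\}$ are intervals},\\
\sqrt{K/n}&\text{in general}.
\end{cases}
\]
\end{theorem}

The condition on $\xi$ is also required in the proof of \eqref{eq:old}. The first case covers residual, rescaled residual and quantile regression scores. The second case removes $m$, $M$ and $\log n$.

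\begin{remark}
The factor $m$ in \eqref{eq:old} comes from Lemma~2(ii) of \citet{xu}. It states that changing each of $K$ unions of $m$ intervals by measure $c$ changes their intersection by at most $4mc$. This fails for $m=2$ and $K>8$: cutting disjoint gaps of length $c$ from $K$ copies of $[0,1]$ changes the intersection by $Kc$. We do not use that lemma.
\end{remark}

Assumption~\ref{ass:old}(c) was motivated by sparsity of the best allocation. In fact it bounds the total number of scores.

\begin{proposition}\label{prop:K}
Assumption~\ref{ass:old} implies $Kl\le2\alpha$.
\end{proposition}

Thus $K$ is bounded if $l$ is fixed. Even if $l$ shrinks, $l\ge\xi$ gives $K=O(\sqrt n)$. Treating larger $K$ requires a different assumption and, as Proposition~\ref{prop:fail} will show, a different procedure.

\subsection{COLA-r: Finite-sample Validity via Endpoint Recalibration}

From now on $\alpha\le1/4$, $n=2n_0$ is even, and
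\[
N=n\alpha\ge4.
\]
Call the scores \emph{interval-valued} if $\{y\in\Ycal:S_k(x,y)\le t\}$ is a bounded, possibly empty, interval for all $k,x$ and $t\in\real$. Write $\ell_k(x;t)\le r_k(x;t)$ for its endpoints. For fixed $k$ and $x$, the closures of the nonempty intervals are nested and compact, so they share a point. We take the leftmost shared point as both endpoints of the empty ones.

Split $[n]$ into halves $\Ical_\tu$ and $\Ical_\ca$. COLA-r has three steps.

\textbf{Thresholds.} Let $\widehat q_{k,a}=Q_a(\{S_{k,i}\}_{i\in\Ical_\tu})$. No infinite value is appended, so level zero gives the largest tuning score. Put
\[
\widehat\ell_{\va}(x)=\max_k\ell_k(x;\widehat q_{k,a_k}),\qquad
\widehat r_{\va}(x)=\min_kr_k(x;\widehat q_{k,a_k}),\qquad
\widehat g_{\va}=(\widehat r_{\va}-\widehat\ell_{\va})_+.
\]

\textbf{Allocation.} Without using the calibration responses, choose
\begin{equation}\label{eq:alloc}
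\widehat\va\in\arg\min_{\va\in\Theta}\sum_{i\in\Ical_\ca\cup\{n+1\}}\widehat g_{\va}(X_i).
\end{equation}
The thresholds depend on $\va$ only through $(\lfloor n_0a_k\rfloor)_{k\in[K]}$. Ties are broken by a fixed ordering of these finitely many vectors.

\textbf{Recalibration.} Let $R_i=\max\{\widehat\ell_{\widehat\va}(X_i)-Y_i,\ Y_i-\widehat r_{\widehat\va}(X_i)\}$ and $\widehat t=Q_\alpha(\{R_i\}_{i\in\Ical_\ca}\cup\{\infty\})$. Return
\[
\Cr(X_{n+1})=\big\{y\in\Ycal:\ \widehat\ell_{\widehat\va}(X_{n+1})-\widehat t\le y\le\widehat r_{\widehat\va}(X_{n+1})+\widehat t\,\big\}.
\]
The shift $\widehat t$ may be negative, so the procedure can also recover slack left by the union bound.

\begin{theorem}[Finite-sample validity of COLA-r]\label{thm:valid}
For any interval-valued scores and any $P$, we have $\P\{Y_{n+1}\in\Cr(X_{n+1})\}\ge1-\alpha$.
\end{theorem}

Our efficiency assumption concerns one score at a time. It places no restriction on $K$ or on the dependence between the scores.

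\begin{assumption}\label{ass:tail}
There are $\gamma\in[0,1]$ and $L,M>0$ such that, for all $k$ and $x$:
\begin{itemize}
\item[(a)] The scores are interval-valued.
\item[(b)] $F_k$ is continuous and $|C_k(x;2\alpha)|\le M$.
\item[(c)] $\displaystyle|C_k(x;a)\setminus C_k(x;b)|\le L\int_a^b(2\alpha/u)^\gamma\,du$ \ for $0\le a\le b\le2\alpha$.
\end{itemize}
\end{assumption}

The assumption weakens as $\gamma$ grows. Part (c) follows from Assumption~\ref{ass:old}(b) if each score has a density at least $c\{1-F_k(t)\}^\gamma$ in its upper tail of mass $2\alpha$. Lipschitz quantile functions give $\gamma=0$. A bounded score whose density vanishes to order $\kappa$ at its right endpoint has $\gamma=\kappa/(\kappa+1)$. Gaussian and exponential tails are covered by $\gamma=1$. Assumption~\ref{ass:old} does not control the individual quantile functions near level zero, so neither assumption implies the other.

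With $\bar\gamma=\max(\gamma,1/2)$, define
\begin{equation}\label{eq:rho}
\rho=\rho_\gamma(K,N)=\max_{s\in[1,K]}\ \min\left\{s^{1-\frac1{2\bar\gamma}}\sqrt{\frac{\log(eK/s)}{N}},\ \ s^{1-\frac1{\bar\gamma}}\right\}.
\end{equation}
Up to factors depending only on $\gamma$, the number $\rho$ is the smaller of $1$ and
\begin{equation}\label{eq:cases}
\begin{cases}
\sqrt{\log K/N}, & 0\le\gamma\le1/2,\\[2pt]
K^{1-1/(2\gamma)}/\sqrt N, & 1/2<\gamma<1,\ K\le N^\gamma,\\[2pt]
\{\log(eK/N^\gamma)/N\}^{1-\gamma}, & 1/2<\gamma<1,\ K>N^\gamma,\\[2pt]
\sqrt{K/N}, & \gamma=1.
\end{cases}
\end{equation}

\begin{theorem}[Efficiency of COLA-r]\label{thm:r}
Let Assumption~\ref{ass:tail} hold. If $\gamma=1$, assume also that $K\le N$.
\begin{itemize}
\item[(1)] The expected size satisfies
\[
\E|\Cr(X_{n+1})|-\Lcal^*\le C_\gamma L\alpha\,\rho_\gamma(K,N)+4M\min\{1,Ke^{-N/8}\}.
\]
\item[(2)] If $\gamma<1$, the same bound holds for $\E\big[(\E_{X_{n+1}}|\Cr(X_{n+1})|-\Lcal^*)_+\big]$, except that at $\gamma=1/2$ the first term is multiplied by $\log(eK)$.
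\end{itemize}
\end{theorem}

Part (2) gives upper bounds in probability, of the same form as \eqref{eq:old}. The term involving $M$ is exponentially small in $N$ when $\log K\le N/16$, and it never exceeds $16M\rho$. Since $\rho\le\sqrt{K/N}$, the rate in part (1) is smaller than that in \eqref{eq:old} for every $\gamma$.

\begin{remark}[Computation]\label{rem:comp}
Problem \eqref{eq:alloc} may be solved approximately by any algorithm that treats the covariates symmetrically. Validity is unchanged, and the expected suboptimality of the average length is added to the bound in part (1). One may also minimize over the tuning covariates instead, so that a single optimization serves all test points. Theorem~\ref{thm:valid} and part (2) hold for that variant.
\end{remark}

COLA-e and COLA-s do not satisfy Theorem~\ref{thm:r}. The reason is that they must spend at least $1/(n+1)$ on every score they use.

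\begin{proposition}\label{prop:fail}
For every $K$, there are scores and a distribution satisfying Assumption~\ref{ass:tail} with $\gamma=0$, $L=1$ and $M=2$, for which COLA-e and COLA-s have expected size at least $\Lcal^*+1-\alpha(n+1)/K$.
\end{proposition}

At $K=n+1$ their excess size is at least $1-\alpha$, whereas that of COLA-r is $O(\sqrt{\log n/n})$.

\section{Minimax Optimality}\label{sec:lower}

A \emph{procedure} is any measurable, possibly randomized, rule that maps $\Dcal$ and $x$ to a set $\widehat C(x)\subset\Ycal$. It may know the scores and the constants $\gamma,L,M$. It need not return an interval.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma\in[0,1]$, $L>0$ and $M\ge L\alpha$.
\begin{itemize}
\item[(1)] There are a sample space, $K$ scores and a finite family $\mathcal P$ of distributions satisfying Assumption~\ref{ass:tail} with the following property. Every procedure with coverage at least $1-\alpha$ under each $P\in\mathcal P$ has
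\[
\max_{P\in\mathcal P}\big\{\E_P|\widehat C(X_{n+1})|-\Lcal^*(P)\big\}\ge cL\alpha\,\rho_\gamma(K,N).
\]
\item[(2)] If Assumption~\ref{ass:tail}(a) is relaxed to allow unions of two intervals, the same statement holds with lower bound $cL\alpha\min\{1,\sqrt{K/N}\}$, even for $\gamma=0$.
\end{itemize}
\end{theorem}

The construction in part (1) explains \eqref{eq:rho}. The covariate space contains $s$ groups, each served by its own $K/s$ scores. A procedure must identify the right score in every group, and the tail condition limits how much length each choice can affect.

\begin{corollary}\label{cor}
Fix $\alpha$, $\gamma$, $L$ and $M\ge L\alpha$. Under Assumption~\ref{ass:tail}, the minimax expected excess size of valid procedures, in the worst case over scores, has order $\rho_\gamma(K,n\alpha)$. This holds uniformly in $n$ and $K$, with $K\le n\alpha$ when $\gamma=1$. COLA-r attains this order without knowing $\gamma$, $L$ or $M$.
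\end{corollary}

This follows by combining Theorems~\ref{thm:valid}, \ref{thm:r}(1) and~\ref{thm:lower}(1). In particular, the minimax excess size tends to zero if and only if $\log K=o(n)$ when $\gamma<1$, and if and only if $K=o(n)$ when $\gamma=1$. Theorem~\ref{thm:lower}(2) shows that the interval structure is needed for any rate logarithmic in $K$.

\section{Conclusion and Future Work}\label{sec:end}

We have determined the minimax cost of learning an $\alpha$-allocation among $K$ intervals. It is logarithmic in $K$ up to tail exponent $1/2$, and grows to $\sqrt{K/n}$ at exponent $1$. One procedure with finite-sample coverage is optimal over this whole range.

Several questions remain. We do not know whether the extra logarithm in Theorem~\ref{thm:r}(2) at $\gamma=1/2$ is needed. Our lower bounds concern Assumption~\ref{ass:tail}, and we have not proved them under Assumption~\ref{ass:old}. Our results are statistical: efficient algorithms for \eqref{eq:alloc}, and the empirical behavior of COLA-r, require further study. Finally, it would be useful to find the corresponding rates for individualized allocation.

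\appendix
\newpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Technical Proofs}

When $F_k$ is continuous, the variables $U_{k,i}=1-F_k(S_{k,i})$ are uniform on $(0,1)$ and independent across $i$. They may be dependent across $k$. Almost surely $S_{k,i}=q_{k,U_{k,i}}$, and for all $u\in[0,1)$,
\begin{equation}\label{eq:U}
Y_i\in C_k(X_i;u)\iff U_{k,i}\ge u.
\end{equation}
We work on this event. Empirical distribution functions of uniform variables are defined with strict inequality: $\widehat F(u)$ is the fraction of the sample below $u$. We use the DKW inequality $\P\{\sup_u|\widehat F(u)-u|>z\}\le2e^{-2nz^2}$ for a sample of size $n$ \citep{massart}.

\subsection{Proofs of Propositions~\ref{prop:K} and~\ref{prop:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Consider one observation $(X,Y)$, with levels $U_1,\dots,U_K$, and the event $A=\{U_1<l\}$. Suppose that $A$ occurs and $\sum_kU_k\ge\alpha$. Then some $\va\in\Theta$ has $a_k\le U_k$ for all $k$. By \eqref{eq:U}, $Y\in\bigcap_kC_k(X;a_k)$ but $Y\notin C_1(X;\max(a_1,l))$. This contradicts Assumption~\ref{ass:old}(c). Hence $\sum_kU_k<\alpha$ almost surely on $A$.

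A uniform variable has integral at least $l^2/2$ over any event of probability $l$. Therefore $Kl^2/2\le\sum_k\E[U_k\ind_A]\le\alpha l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\Ycal=[-1,1]$. Let $X$ be uniform on $[K]$, and let $Y$ be independent of $X$ and uniform on $[0,1]$. Put $S_k(x,y)=2-y$ if $x=k$ and $y<0$, and $S_k(x,y)=y$ otherwise. All sublevel sets are intervals and $q_{k,a}=1-a$. The set $C_k(x;a)$ is $[0,1-a]$ for $x=k$ and $[-1,1-a]$ otherwise. Thus Assumption~\ref{ass:tail} holds and $\Lcal^*=1-\alpha$.

For either procedure, at most $\alpha(n+1)$ thresholds are finite. If the threshold of score $X_{n+1}$ is infinite, the output contains $[-1,0)$. This has probability at least $1-\alpha(n+1)/K$. Also, every threshold is at least the level-$\alpha$ conformal quantile of the responses used for calibration. So the part of the output in $[0,1]$ has expected length at least $1-\alpha$.
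\end{proof}

\subsection{Proof of Theorem~\ref{thm:e}}

We use three lemmas, proved at the end of this subsection. The first is a version of Lemma~2(i) of \citet{xu}. The other two use standard empirical process arguments.

\begin{lemma}\label{lem:int}
If $B_k\subset A_k$ are intervals with $|A_k\setminus B_k|\le z$ for all $k$, then $|\bigcap_kA_k|\le|\bigcap_kB_k|+2z$.
\end{lemma}

\begin{lemma}\label{lem:dev}
For $n$ i.i.d.\ uniform variables, let $D(u)=\sup_{v\le u}|\widehat F(v)-v|$.
\begin{itemize}
\item[(i)] For $0<z\le u\le1$, $\ \E[D(u)-z]_+\le4\sqrt{u/n}\,\exp\{-nz^2/(32u)\}$.
\item[(ii)] For $0<\epsilon\le1$, $\ \E\sup_{u\in[0,1]}\{D(u)-\epsilon u\}\le C/(n\epsilon)$.
\end{itemize}
\end{lemma}

Let $P_n$ be the empirical measure of $n$ i.i.d.\ covariates, and let $\Theta^-=\{\va\ge0:\sum_ka_k\le\alpha\}$. For $\mathcal A\subset\Theta^-$, put
\[
\Delta(\mathcal A)=\sup_{\va,\vb\in\mathcal A}(P_n-P)(g_{\va}-g_{\vb}).
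\]

\begin{lemma}\label{lem:chain}
Let $\beta\in(0,1]$, and suppose that $|g_{\va}-g_{\vb}|\le H\|(\va-\vb)/\alpha\|_\infty^\beta$ for $\va,\vb\in\mathcal A$. For every $\eta>0$,
\[
\E\Delta(\mathcal A)\le CH\Bigg\{\eta+\sum_{J\in\{1,2,4,\dots\}:\,J^{-\beta}>\eta}J^{-\beta}\sqrt{\frac1n\log\binom{K+J}{J}}\Bigg\}.
\]
In particular, $\E\Delta(\mathcal A)\le C_\beta H\min\{1,\sqrt{\log K/n}\}$ if $\beta>1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:e}]
Put $L=L_qL_s$, $a_k'=\max(a_k,l)$ and $\xi_0=\sqrt{\log(2K/\delta)/(2n)}+1/n$. By Proposition~\ref{prop:K} and $l\ge\xi\ge1/n$, we have $l\le\alpha$, $\sum_ka_k'\le3\alpha$ and $K\le2n$.

For $a\in[l,\alpha]$, let $\widehat u_k(a)$ be the $\lfloor a(n+1)\rfloor$-th smallest of $U_{k,1},\dots,U_{k,n}$. Then $\widehat C_k(x;a)=C_k(x;\widehat u_k(a))$. By DKW and a union bound, with probability at least $1-\delta$,
\[
|\widehat u_k(a)-a|\le\xi_0\qquad\text{for all $k\in[K]$ and $a\in[l,\alpha]$.}
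\]
On this event all these levels lie in $[l-\xi,\alpha+\xi]$. Write $\widehat\vu(\va')=(\widehat u_k(a_k'))_k$. By Assumption~\ref{ass:old}(c), allocation $\va$ has empirical size $g_{\widehat\vu(\va')}$ and population size $g_{\va}=g_{\va'}$. Let
\[
\Pi=\sup_{\va\in\Theta}\sup_x|g_{\widehat\vu(\va')}(x)-g_{\va'}(x)|.
\]
For every $\vb\in\Theta$, optimality of $\widehat\va$ gives $P_n(g_{\widehat\va}-g_{\vb})\le2\Pi$. Hence $0\le\Lcal(\widehat\va)-\Lcal^*\le2\Pi+\Delta(\Theta)$, and
\begin{equation}\label{eq:erm}
\big|\E_{X_{n+1}}|\Ce(X_{n+1})|-\Lcal^*\big|\le3\Pi+\Delta(\Theta).
\end{equation}

\emph{Intervals.} Let $\vu,\vv\in[l-\xi,\alpha+\xi]^K$. Lemma~\ref{lem:int} gives
\[
g_{\vu}\le g_{\vu\vee\vv}+2L\|\vu-\vv\|_\infty\le g_{\vv}+2L\|\vu-\vv\|_\infty,
\]
and the same holds with $\vu$ and $\vv$ exchanged. Thus $\Pi\le2L\xi_0$. Since $\va\mapsto\va'$ is $1$-Lipschitz in each coordinate, Lemma~\ref{lem:chain} applies with $\beta=1$ and $H=2L\alpha$. It gives $\E\Delta(\Theta)\le CL\sqrt{\log K/n}$. Markov's inequality and \eqref{eq:erm} finish this case.

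\emph{General sets.} Now $|g_{\vu}-g_{\vv}|\le L\|\vu-\vv\|_1$. For $\eta\le\alpha$, the simplex has an $\eta$-net in $\ell_1$ of size at most $(3\alpha/\eta)^K$. Dudley's entropy bound \citep[Chapter~13]{blm} gives
\[
\E\Delta(\Theta)\le\frac{CL}{\sqrt n}\int_0^\alpha\sqrt{K\log(3\alpha/\eta)}\,d\eta\le CL\sqrt{K/n}.
\]
Let $\epsilon=\frac14\sqrt{K/n}\le\frac12$ and $V_k=\sup_u\{|\widehat F_k(u)-u|-\epsilon u\}$. Since $|\widehat F_k(\widehat u_k(a))-a|\le2/n$, we have $|\widehat u_k(a)-a|\le2/n+V_k+\epsilon\widehat u_k(a)$. Consequently $|\widehat u_k(a)-a|\le2(2/n+V_k+\epsilon a)$. Summing over $k$ at the levels $a_k'$ gives
\[
\Pi\le L\Big(4K/n+2\sum_kV_k+6\epsilon\alpha\Big).
\]
By Lemma~\ref{lem:dev}(ii), the right side has mean at most $CL\sqrt{K/n}$. Apply Markov's inequality to the resulting bound on \eqref{eq:erm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Let $y\in\bigcap_kA_k$ be farther than $z$ from both ends of this interval. If $y\notin B_k$, then $B_k$ misses all points on one side of $y$, so $|A_k\setminus B_k|>z$. Hence $y\in\bigcap_kB_k$.
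\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We first show that
\begin{equation}\label{eq:two}
\E D(u)^2\le8u/n,\qquad \P\{D(u)>z\}\le2e^{-nz^2/(16u)}.
\end{equation}
For $u>1/2$, both follow from DKW. For $u\le1/2$, use the martingale $\mathcal M(v)=\{\widehat F(v+)-v\}/(1-v)$ \citep{shorack}, for which $D(u)\le\sup_{v\le u}|\mathcal M(v)|$. Doob's $L_2$ inequality gives $\E D(u)^2\le4u/\{n(1-u)\}$. Doob's maximal inequality for $e^{\pm\lambda\mathcal M}$, with Bernstein's bound on the binomial moment generating function, gives
\[
\P\{D(u)>z\}\le2\exp\Big\{-\frac{n(z/2)^2}{2(u+z/6)}\Big\}.
\]
This proves \eqref{eq:two}. Part (i) follows by applying Cauchy--Schwarz to $D(u)\ind\{D(u)>z\}$.

For (ii), the supremum is at most $\sum_{j\ge0}[D(2^{-j})-\epsilon2^{-j-1}]_+$. By (i), its mean is at most $4(n\epsilon)^{-1}\sum_j\sqrt{x_j}\,e^{-x_j/128}$, where $x_j=n\epsilon^22^{-j}$. This dyadic sum is bounded by a universal constant.
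\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $J\in\{1/2,1,2,4,\dots\}$, partition $\mathcal A$ according to the integer vector $(\lfloor Ja_k/\alpha\rfloor)_k$. The partitions are nested, and there is one cell when $J=1/2$. For $J\ge1$ the entries sum to at most $J$, so there are at most $\binom{K+J}{J}$ cells. Let $\pi_J\va$ be a fixed representative of the cell containing $\va$.

The differences $g_{\pi_J\va}-g_{\pi_{J/2}\va}$ are bounded by $2HJ^{-\beta}$, and there are at most $\binom{K+J}{J}$ of them. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, their largest absolute deviation under $P_n-P$ has mean at most $CHJ^{-\beta}\{n^{-1}\log\binom{K+J}{J}\}^{1/2}$. Telescope up to the last $J\ge1$ with $J^{-\beta}>\eta$, or stop at $J=1/2$ if there is none. The remainder $g_{\va}-g_{\pi_J\va}$ is bounded by $2H\eta$. This proves the first claim.

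For the second, take $\eta=1$, or let $\eta\to0$ and use $\binom{K+J}{J}\le(K+1)^J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Condition on the tuning data. The functions $\widehat\ell_{\widehat\va}$ and $\widehat r_{\widehat\va}$ are unchanged when the observations indexed by $\Ical_\ca\cup\{n+1\}$ are permuted. The corresponding variables $R_i$, including $R_{n+1}$, are therefore exchangeable. The usual rank argument gives $\P(R_{n+1}\le\widehat t\,)\ge1-\alpha$, and this is the coverage event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:r}}

We first check the statements made about $\rho$. The cases $\gamma\le1/2$ and $\gamma=1$ of \eqref{eq:cases} follow by monotonicity in $s$. For $1/2<\gamma<1$, the first entry in \eqref{eq:rho} increases in $s$ up to a factor $C_\gamma$, and the second decreases. If $K\le N^\gamma$, the first is the smaller at $s=K$. Otherwise put $\lambda=\log(eK/N^\gamma)$. If $\lambda\le N$, both entries have order $(\lambda/N)^{1-\gamma}$ at $s=(N/\lambda)^\gamma$. If $\lambda>N$, then $s=1$ gives $\rho=1$.

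Taking $s=1$ also gives $\rho\ge\min\{1,\sqrt{\log(eK)/N}\}\ge N^{-1/2}$. Treating $\log K\le N/16$ and $\log K>N/16$ separately, we obtain $\min\{1,Ke^{-N/8}\}\le4\rho$.

Assumption~\ref{ass:tail} with $\gamma<1/2$ implies the same assumption with $\gamma=1/2$, and $\rho$ is unchanged. We therefore take $\gamma\in[1/2,1]$, except when bounding $\Delta$ in Step~4 below. Put $\beta=1-\gamma$ and $\tau=K^{-1/\gamma}$. Substituting $s=w^{-\gamma}$ in \eqref{eq:rho} shows that
\begin{equation}\label{eq:key}
w\in[\tau,1]\ \text{ and }\ w^\beta>\rho\quad\Longrightarrow\quad w^{1/2-\gamma}\sqrt{\frac{\log(eKw^\gamma)}{N}}\le\rho.
\end{equation}

We measure levels in units of $2\alpha$. For $w\in[0,1]$ and $t\ge0$, define the shrunken level
\[
\phi_t(w)=(w^\beta-\beta t)_+^{1/\beta}\quad(\gamma<1),\qquad \phi_t(w)=e^{-t}w\quad(\gamma=1).
\]
Then $\phi_{t+t'}=\phi_t\circ\phi_{t'}$ and $\phi_t(w)\le e^{-t}w$. Also $\int_{\phi_t(w)}^wv^{-\gamma}dv\le t$, so Assumption~\ref{ass:tail}(c) gives
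\begin{equation}\label{eq:cost}
|C_k(x;2\alpha\phi_t(w))\setminus C_k(x;2\alpha w)|\le2\alpha Lt.
\end{equation}
For either half of the sample, let
\[
G_k(w)=\frac{\widehat F_k(2\alpha w)}{2\alpha}=\frac1N\#\{i\text{ in that half}:U_{k,i}<2\alpha w\}.
\]

The next lemma is the main step. It says that a single shrinkage converts population budgets to empirical budgets and back, for all allocations at once. Its proof is at the end of this subsection.

\begin{lemma}\label{lem:shrink}
Assume $K\le N$ if $\gamma=1$. There is a random variable $T\ge0$, determined by the half-sample, such that $\E T\le C_\gamma\rho$ and, for all $w_1,\dots,w_K\in[0,1]$,
\begin{align}
\sum_kw_k\le\frac12&\quad\Longrightarrow\quad\sum_kG_k(\phi_T(w_k))\le\frac12-\frac1N,\label{eq:up}\\
\sum_kG_k(w_k)\le\frac12&\quad\Longrightarrow\quad\sum_k\phi_T(w_k)\le\frac12.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
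Let $T$ and $T'$ be the variables of Lemma~\ref{lem:shrink} for the tuning and calibration halves. In this proof $\widehat F_k$ refers to the tuning half. Let $\widehat u_k(a)$ be the $(\lfloor n_0a\rfloor+1)$-th smallest tuning value of $U_{k,i}$. Then
\begin{equation}\label{eq:inverse}
\widehat q_{k,a}=q_{k,\widehat u_k(a)},\qquad \widehat g_{\va}=g_{\widehat\vu(\va)},\qquad u\le\widehat u_k(a)\iff\widehat F_k(u)\le a.
\end{equation}
Let $B=\{\max_k\widehat u_k(\alpha)\ge2\alpha\}$. The count $n_0\widehat F_k(2\alpha)$ is binomial with mean $N$. Chernoff's bound therefore gives $\P(B)\le\min\{1,Ke^{-N/8}\}$.

\emph{Step 1: every population allocation has an empirical competitor.} Fix $\va\in\Theta$, and let $u_k=2\alpha\phi_T(a_k/(2\alpha))$. By \eqref{eq:up}, $\sum_k\widehat F_k(u_k)\le\alpha$. Choose $\widetilde\va\in\Theta$, depending only on the tuning data, with $\widetilde a_k\ge\widehat F_k(u_k)$ for all $k$. Then $\widehat u_k(\widetilde a_k)\ge u_k$. By \eqref{eq:cost} and Lemma~\ref{lem:int},
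\begin{equation}\label{eq:compete}
\widehat g_{\widetilde\va}\le g_{\vu}\le g_{\va}+4\alpha LT.
\end{equation}

\emph{Step 2: the shift is small, whichever allocation is chosen.} For $\va\in\Theta$, let $w_k(\va)=\min\{\widehat u_k(a_k)/(2\alpha),1\}$. By \eqref{eq:inverse}, the hypothesis of \eqref{eq:down} holds for the tuning half. Thus
\begin{equation}\label{eq:budget}
\sum_k\phi_T(w_k(\va))\le1/2.
\end{equation}
By \eqref{eq:cost} and Assumption~\ref{ass:tail}(b), for all $t\ge0$,
\begin{equation}\label{eq:cost2}
\big|C_k\big(x;2\alpha\phi_t(w_k(\va))\big)\setminus C_k\big(x;\widehat u_k(a_k)\big)\big|\le2\alpha Lt+M\ind_B.
\end{equation}

Take $\va=\widehat\va$, and apply \eqref{eq:up} for the calibration half to the vector in \eqref{eq:budget}. By \eqref{eq:U}, all but at most $N/2-1=\alpha n_0-1$ calibration points satisfy
\[
Y_i\in C_k\big(X_i;2\alpha\phi_{T+T'}(w_k(\widehat\va))\big)\qquad\text{for every }k.
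\]
For such a point, \eqref{eq:cost2} shows that $Y_i$ is within $2\alpha L(T+T')+M\ind_B$ of the interval $[\ell_k(X_i;\widehat q_{k,\widehat a_k}),r_k(X_i;\widehat q_{k,\widehat a_k})]$, for every $k$. This is true for an empty sublevel set as well, since its assigned endpoint lies in the closure of the larger interval. There are at least $n_0-\alpha n_0+1\ge(1-\alpha)(n_0+1)$ such points. Hence $\widehat t\le2\alpha L(T+T')+M\ind_B$, and
\begin{equation}\label{eq:length}
|\Cr(X_{n+1})|\le\widehat g_{\widehat\va}(X_{n+1})+4\alpha L(T+T')+2M\ind_B.
\end{equation}

\emph{Step 3: proof of part (1).} Given the tuning data, $\widehat g_{\widehat\va}$ is a symmetric function of the $n_0+1$ covariates in \eqref{eq:alloc}. By exchangeability, optimality and \eqref{eq:compete},
\[
\E\widehat g_{\widehat\va}(X_{n+1})
=\E\Big[\frac1{n_0+1}\sum_{i\in\Ical_\ca\cup\{n+1\}}\widehat g_{\widehat\va}(X_i)\Big]
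\le\E\widehat g_{\widetilde\va}(X_{n+1})\le\Lcal(\va)+4\alpha L\,\E T.
\]
Take the infimum over $\va\in\Theta$, and use \eqref{eq:length} and Lemma~\ref{lem:shrink}.

\emph{Step 4: proof of part (2).} Let $P_{n_0}$ be the empirical measure of the calibration covariates, and let $\va^0$ minimize $P_{n_0}\widehat g_{\va}$ over $\Theta$. Adding the optimality inequalities for $\va^0$ and $\widehat\va$ gives $\widehat g_{\widehat\va}(X_{n+1})\le\widehat g_{\va^0}(X_{n+1})$.

Put $b_k=2\alpha\phi_T(w_k(\va^0))$. Then $\vb\in\Theta^-$ by \eqref{eq:budget}. By \eqref{eq:cost2} and Lemma~\ref{lem:int},
\[
\widehat g_{\va^0}\le g_{\vb}\le\widehat g_{\va^0}+4\alpha LT+2M\ind_B.
\]
Together with \eqref{eq:compete}, this gives $P_{n_0}(g_{\vb}-g_{\va})\le8\alpha LT+2M\ind_B$ for every $\va\in\Theta$. Since $\vb$ does not depend on $X_{n+1}$,
\[
\E_{X_{n+1}}\widehat g_{\widehat\va}(X_{n+1})\le\Lcal(\vb)\le\Lcal^*+\Delta(\Theta^-)+8\alpha LT+2M\ind_B.
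\]
By \eqref{eq:length}, it remains to bound $\E\Delta(\Theta^-)$.

For this we return to the original $\gamma\in[0,1)$, with $\beta=1-\gamma$. Assumption~\ref{ass:tail}(c), Lemma~\ref{lem:int} and $|a^\beta-b^\beta|\le|a-b|^\beta$ show that Lemma~\ref{lem:chain} applies with $H=4L\alpha/\beta$ and sample size $n_0\ge N$. If $\gamma<1/2$, its last statement gives $\E\Delta(\Theta^-)\le C_\gamma H\rho$.

If $\gamma\ge1/2$, take $\eta=2\rho$. We may assume $\eta<1$, since otherwise the sum in the lemma is empty. We use
\[
\log\binom{K+J}{J}\le\begin{cases}J\log(2eK/J),&J\le K,\\K\log(2eJ/K),&J>K.\end{cases}
\]
For $\gamma>1/2$, put $J_1=\min\{K,\eta^{-1/\beta}\}$. Summing the geometric series on each side of $J_1$ bounds the sum by
\[
C_\gamma J_1^{\gamma-1/2}\sqrt{\log(2eK/J_1)/N}.
\]
This is at most $C_\gamma\rho$, by \eqref{eq:key} with $w=1/J_1$. For $\gamma=1/2$, there are $O(\log(eK))$ terms with $J\le K$, each at most $C\rho$, and the remaining terms sum to at most $C\rho$. This proves part (2).
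\end{proof}

The claims in Remark~\ref{rem:comp} follow from the same proof. Step~2 does not use optimality. An optimization error enters Step~3 additively. For the variant based on the tuning covariates, use their empirical measure in Step~4 and set $\widehat\va=\va^0$.

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Set $t=16\rho/\beta$ if $\gamma<1$, and $t=\rho$ if $\gamma=1$. Define
\[
Z_k=\sup_{w\in[0,1]}\max\{G_k(\phi_t(w))-w,\ \phi_t(w)-G_k(w)\},\qquad Z=\sum_kZ_k.
\]
Taking $w=0$ shows that $Z_k\ge0$.

\emph{We first show that $\E Z\le C\rho$.} Let $D_k(w)=\sup_{v\le w}|G_k(v)-v|$. By rescaling, Lemma~\ref{lem:dev} holds for $D_k$ with $N=2\alpha n_0$ in place of $n$. Both expressions in the definition of $Z_k$ are at most $D_k(w)-\{w-\phi_t(w)\}$.

If $\gamma=1$, then $t=\sqrt{K/N}\le1$ and $w-\phi_t(w)\ge tw/2$. Lemma~\ref{lem:dev}(ii) gives $\E Z\le CK/(Nt)=C\rho$.

If $\gamma<1$, put $\epsilon=16\rho$. When $w^\beta\le\epsilon$, we have $\phi_t(w)=0$ and both expressions are nonpositive. Otherwise,
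\[
\phi_t(w)=w(1-\epsilon w^{-\beta})^{1/\beta}\le w-\epsilon w^\gamma.
\]
Let $\mathcal W=\{w\in\{1,\frac12,\frac14,\dots\}:w^\beta>\epsilon\}$. Rounding $w$ up to a power of two gives $Z_k\le\sum_{w\in\mathcal W}[D_k(w)-\epsilon w^\gamma/2]_+$. By Lemma~\ref{lem:dev}(i),
\[
\E Z\le4\sum_{w\in\mathcal W}K\sqrt{\frac wN}\,\exp\{-2N\rho^2w^{2\gamma-1}\}.
\]
For $w\in\mathcal W$ with $w\ge\tau$, \eqref{eq:key} bounds the summand by
\[
\rho Kw^\gamma\,(eKw^\gamma)^{-2}\le\rho\,(\tau/w)^\gamma.
\]
These terms sum to at most $C\rho$. If $\mathcal W$ contains a point below $\tau$, then $\tau^\beta>\rho$, and \eqref{eq:key} at $\tau$ gives $K\sqrt{\tau/N}\le\rho$. Each summand with $w<\tau$ is then at most $\rho\sqrt{w/\tau}$, and these also sum to at most $C\rho$. Thus $\E Z\le C\rho$ in all cases.

Both \eqref{eq:up} and \eqref{eq:down} remain true when $T$ increases. We may therefore find a variable for each and take their maximum.

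\emph{Property \eqref{eq:down}.} Take $T=t+2Z$. If $\sum_kG_k(w_k)\le1/2$, then
\[
\sum_k\phi_T(w_k)\le e^{-2Z}\sum_k\phi_t(w_k)\le e^{-2Z}(1/2+Z)\le1/2.
\]

\emph{Property \eqref{eq:up}.} Let $Z'=Z+1/N$, so that $\E Z'\le C\rho$. On $\{Z'\le1/4\}$, take $T=t+4Z'$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the condition $\sum_kw_k\le1/2$ implies
\[
\sum_kG_k(\phi_T(w_k))\le\sum_k\phi_{4Z'}(w_k)+Z\le\tfrac12e^{-4Z'}+Z\le\tfrac12-\tfrac1N.
\]
The event $\{Z'>1/4\}$ has probability at most $C\rho$. If $\gamma<1$, take $T=1/\beta$ there. Then $\phi_T\equiv0$, so \eqref{eq:up} holds and $\E T\le C\rho/\beta$.

If $\gamma=1$, take $T=T_0$ on that event, where $T_0$ is the smallest integer $j\ge4$ for which \eqref{eq:up} holds with $T=j$. It suffices to show that $\E(T_0-4)\le C\rho$. Fix $j\ge4$, and let
\[
V_k=\sup_{w\in[0,1]}\{G_k(e^{-j}w)-w/4\}.
\]
If $G_k(e^{-j}w)=i/N>w/4$, then at least $i$ of the $n_0$ uniform variables are below $4e^{-j}i/n_0$. This has probability at most $\binom{n_0}{i}(4e^{-j}i/n_0)^i\le(4e^{1-j})^i$. Hence
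\[
\E V_k\le\frac1N\sum_{i\ge1}i\,(4e^{1-j})^i\le\frac{Ce^{-j}}N.
\]
When $\sum_kV_k\le1/8$, the sum in the conclusion of \eqref{eq:up} is at most $1/4\le1/2-1/N$, so $T_0\le j$. Markov's inequality gives $\P(T_0>j)\le Ce^{-j}K/N$. Summing over $j\ge4$ yields $\E(T_0-4)\le CK/N\le C\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use the following form of Assouad's argument, proved at the end of this subsection. Fix the law $P_X$, and let $\mu$ be the product of $P_X$ and Lebesgue measure. We identify a prediction band with its graph, so that its $\mu$-measure is its expected length.

\begin{lemma}\label{lem:assouad}
Let $A_j^+,A_j^-$, $j\in[J]$, be disjoint sets, each of $\mu$-measure $\nu$. Let $f>0$ and $0<\epsilon\le1/2$ satisfy $nf\nu\epsilon^2\le1/16$. For $\theta\in\{\pm1\}^J$, let $p_\theta$ be a $\mu$-density that equals $f(1\mp\epsilon\theta_j)$ on $A_j^\pm$ and does not depend on $\theta$ elsewhere. Suppose that there are bands $C_\theta$ with coverage exactly $1-\alpha$ under $p_\theta$ and
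\[
\{p_\theta>f\}\subset C_\theta\subset\{p_\theta\ge f\}
\]
up to null sets. Then every procedure with coverage at least $1-\alpha$ under all $p_\theta$ satisfies
\[
\max_\theta\{\E_\theta\mu(\widehat C)-\mu(C_\theta)\}\ge J\nu\epsilon/2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
\emph{Parameters.} Let $s_*$ attain the maximum in \eqref{eq:rho}, with $s_*=1$ if $\gamma\le1/2$. Put
\[
s=\max\{1,\lfloor s_*/2\rfloor\},\qquad d=\lfloor\log_2(K/s)\rfloor\ge1,\qquad \sigma=s^{1-1/\bar\gamma}\le1.
\]
Then $s_*/4\le s\le s_*$ and $\log(eK/s_*)\le3d$. Consequently
\begin{equation}\label{eq:round}
\min\{\sigma,\sqrt{s\sigma d/N}\}\ge c\rho.
\end{equation}
Set
\[
f=8/L,\qquad \omega=2\alpha/f,\qquad h=\sigma\omega/4,\qquad \epsilon=\tfrac12\min\{1,\sqrt{sd/(N\sigma)}\}.
\]

\emph{Distributions.} Let $\Ycal=[-\omega,\omega]$, whose length is $L\alpha/2\le M$. Let $X=0$ with probability $3/4$, and otherwise let $X$ be uniform on $[s]\times[d]$. For $\theta\in\{\pm1\}^{[s]\times[d]}$, with $\theta_0=0$, define the conditional density
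\[
p_\theta(y\mid x)=f\big[1-\epsilon\theta_x\operatorname{sgn}(y)\ind\{|y|>\omega-h\}\big]+\frac{6(1-4\alpha)}{\omega}\ind\{|y|\le\omega/12\}.
\]
It integrates to one because $2\omega f=4\alpha$.

\emph{Scores.} For $i\in[s]$ and $v\in\{\pm1\}^d$, let
\[
S_{i,v}(x,y)=\begin{cases}v_jy,&x=(i,j)\text{ for some }j\in[d],\\ y-h,&x=0,\\ y-3\omega,&\text{otherwise}.\end{cases}
\]
There are $s2^d\le K$ scores, and we repeat one of them to obtain $K$. They are interval-valued, have continuous distributions, and satisfy Assumption~\ref{ass:old}(b) with $L_s=1$.

We check Assumption~\ref{ass:tail}(c). Each score has upper endpoint $\omega$. On $(\omega-h,\omega)$ its density lies between $f/(8s)$ and $3f/(8s)$. The corresponding levels $u$ are at most $3fh/(8s)\le2\alpha\sigma/s$. At these levels the quantile function has slope at most $8s/f=Ls\le L(2\alpha/u)^\gamma$ in absolute value. On $(-\omega,\omega-h)$ the density is at least $3f/4$, so the absolute slope is at most $L$. These two ranges contain all levels up to $2\alpha$, since $\frac34f(2\omega-h)>2\alpha$. Thus Assumption~\ref{ass:tail} holds.

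\emph{An allocation that gives a level set.} Write $\theta_i=(\theta_{(i,j)})_{j\in[d]}$. Define $z>0$ by
\[
\frac{(1-\epsilon)fh}{4}+\Big(\frac34+\frac1{4s}\Big)fz=\alpha.
\]
Then $z\le2\omega/3$, so $\omega-h-z\ge\omega/12$. Threshold $S_{1,\theta_1}$ at $\omega-h-z$, threshold $S_{i,\theta_i}$ at $\omega-h$ for $i\ge2$, and give level zero to all other scores. Call the intersection $C_\theta$.

The regions excluded by different scores are disjoint, and their probabilities sum to $\alpha$. Together they contain all points of density $f(1-\epsilon)$, and otherwise only points of density $f$. Hence $C_\theta$ has the properties required in Lemma~\ref{lem:assouad}. It comes from an allocation in $\Theta$, so $\Lcal^*\le\mu(C_\theta)$.

Apply the lemma to the two tails $\{|y|>\omega-h\}$ at each $x\ne0$. Here $J=sd$ and $\nu=h/(4sd)$, so $nf\nu\epsilon^2=N\sigma\epsilon^2/(8sd)\le1/32$. The maximal excess size is at least
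\[
\frac{\epsilon h}{8}=\frac{L\alpha}{256}\min\{\sigma,\sqrt{s\sigma d/N}\}.
\]
Now use \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let the covariate be constant. Put
\[
J=\lfloor K/2\rfloor,\qquad f=4/L,\qquad h=\alpha/(fJ),\qquad \epsilon=\tfrac14\min\{1,\sqrt{J/N}\}.
\]
Let $\Ycal=[0,4Jh]$, whose length is $L\alpha\le M$. For $k\in[2J]$, let $y_k=(2k-1)h$ and $S_k(y)=-|y-y_k|$. Repeat one score if $K$ is odd. Each sublevel set is a union of at most two intervals.

Let $A_j^+$ and $A_j^-$ be the intervals of length $h$ centered at $y_{2j-1}$ and $y_{2j}$. Let $p_\theta$ equal $f(1\mp\epsilon\theta_j)$ on $A_j^\pm$ and $f$ elsewhere, with the remaining mass $1-4\alpha$ added uniformly on $[0,h/4]$. The set $C_k(a)\setminus C_k(b)$ has probability $b-a$, and $p_\theta\ge f/2$. Its length is therefore at most $L(b-a)$, so Assumption~\ref{ass:tail}(b)--(c) holds with $\gamma=0$.

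In each pair, allocate $\alpha/J=fh$ to the score centered in the low-density interval. It excludes that interval and a further length $\epsilon h/2\le h/8$ on each side, where the density is $f$. The excluded regions are disjoint. Their complement $C_\theta$ therefore has the properties required in Lemma~\ref{lem:assouad}, and $\Lcal^*\le\mu(C_\theta)$.

With $\nu=h$, we have $nf\nu\epsilon^2=N\epsilon^2/J\le1/16$. The maximal excess size is at least $Jh\epsilon/2=L\alpha\epsilon/8$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
The coverage condition and the level-set property give
\[
f\{\E_\theta\mu(\widehat C)-\mu(C_\theta)\}\ge\E_\theta\int(\ind_{\widehat C}-\ind_{C_\theta})(f-p_\theta)\,d\mu=\E_\theta\int_{\widehat C\triangle C_\theta}|f-p_\theta|\,d\mu.
\]
Let $W_j=\mu(\widehat C\cap A_j^+)+\mu(A_j^-\setminus\widehat C)\in[0,2\nu]$. The contribution of $A_j^+\cup A_j^-$ to the last integral is $f\epsilon W_j$ if $\theta_j=1$, and $f\epsilon(2\nu-W_j)$ if $\theta_j=-1$.

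Let $\theta$ and $\theta'$ differ only in coordinate $j$, with $\theta_j=1$. The Kullback--Leibler divergence between the two laws of $\Dcal$ is
\[
2nf\nu\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le8nf\nu\epsilon^2\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\E_\theta W_j+\E_{\theta'}(2\nu-W_j)\ge\nu$. Averaged over $\theta$, each $j$ contributes at least $f\epsilon\nu/2$. Sum over $j$ and divide by $f$.
\end{proof}

\end{document}
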